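# SOLO: Accelerated Variance Reduction from a Single Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often shuffled once and then read in the same order in every pass. With independent sampling, variance reduction minimizes an average of $n$ smooth convex losses with condition number $\kappa$ in $O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ gradient evaluations. Under a single shuffle, the best bound we know of for general losses is $O(n\sqrt\kappa\ln(1/\varepsilon))$, attained by full-gradient acceleration. We close this gap up to a subpolynomial factor. Our method, SOLO (Shuffle-Once Leave-Out), has the complexity of independent sampling times $\exp(O(\sqrt{\ln M}))$, where $M$ is polynomial in $\kappa$, $\ln(1/\varepsilon)$ and the dimension $d$. It uses a biased gradient estimator that evaluates each previously used segment of the data at a snapshot computed without sampling that segment. We also determine the optimal number of passes in the high-dimensional, high-accuracy regime, when a small power of $d$ gradients may be evaluated per visit. It is $\Theta(\sqrt{\kappa\min\{n,\ln d\}/n}\,\ln(1/\varepsilon))$, and the lower bound holds for all randomized algorithms.

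## 1 Introduction

Fast stochastic methods for large-scale learning usually assume that a new random data point is available at each iteration. For data on a disk or behind a network, random access is expensive, and so is reshuffling before every pass. A common alternative is to permute the data once and scan it repeatedly.

The difficulty is that the same randomness is then used in every pass. After one pass the iterate depends on the whole permutation, so the next data point is no longer a fresh sample. This paper asks whether a single shuffle can still deliver the speed of independent sampling.

### 1.1 Optimization Problem

We study the composite problem

$$
\min_{w\in\mathbb R^d}\ F(w)=f(w)+g(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1}
$$

Each $f_i$ is convex and has an $L$-Lipschitz gradient. The regularizer $g$ is proper, closed and convex, and its proximal map is available. Unless stated otherwise, $F$ is $\mu$-strongly convex with $0<\mu\le L$, and $\kappa=L/\mu$.

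The algorithm is given $L$, $\mu$, a point $w_0$ and a bound $R\ge\|w_0-w^*\|$, where $w^*$ is the minimizer. For $\varepsilon\in(0,1/2]$, an *$\varepsilon$-solution* is a point within distance $\varepsilon R$ of $w^*$.

In the *single-shuffle model*, the instance is fixed first, and then one uniformly random permutation $\pi$ is drawn. Every *pass* visits $f_{\pi(1)},\dots,f_{\pi(n)}$ in this order. During a visit, the algorithm may evaluate the current component and its gradient at up to $q$ adaptively chosen points. It has no other access to the components. It may store answers, use private randomness and compute in exact arithmetic.

### 1.2 Solution Techniques for the Problem

With independent sampling, SAG and SVRG need $O((n+\kappa)\ln(1/\varepsilon))$ gradients [1, 2, 3]. Acceleration improves this to

$$
O\big((n+\sqrt{n\kappa})\ln(1/\varepsilon)\big),\tag{2}
$$

which is optimal when $\kappa$ is at least of order $n$ [4, 5].

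For fixed orders, the known analyses of incremental variance reduction give $O(n\kappa\ln(1/\varepsilon))$ gradients or more in the worst case [6, 7, 8]. The accelerated proximal gradient method [9], with restarts, uses one pass per iteration and needs

$$
O\big(n\sqrt\kappa\ln(1/\varepsilon)\big)\tag{3}
$$

gradients in any order. For $\kappa\ge n$, bounds (2) and (3) differ by a factor of $\sqrt n$.

Shamir [10] showed that a single shuffle is enough for SVRG on regularized least squares, when $\kappa$ is at most $n$ up to logarithmic factors. His argument uses the concentration of fixed Hessians. To our knowledge, it has remained open whether a rate close to (2) is possible for general smooth convex losses.

### 1.3 Research Contributions

(a) We propose SOLO, an accelerated variance reduction method for the single-shuffle model. It needs no linear-model structure, Hessian regularity or similarity between components.

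(b) With one gradient per visit, SOLO attains (2) up to a factor that is subpolynomial in $d$, $\kappa$ and $\ln(1/\varepsilon)$. A corresponding bound holds without strong convexity (Theorems 1 and 2).

(c) We prove a lower bound for all randomized algorithms and all fixed orders. It shows that some dependence on $d$ is unavoidable (Theorem 3).

(d) With more gradients per visit, the two bounds on the number of passes agree up to constants in high dimension and at high accuracy. The cost of shuffling only once is then a factor of $\sqrt{\min\{n,\ln d\}}$ (Theorem 4).

## 2 Notations and Related Work

### 2.1 Notations

Norms are Euclidean, and $[n]=\{1,\dots,n\}$. For a position $p\in[n]$, write $f_{(p)}=f_{\pi(p)}$. For a set $P$ of positions, write $f_{(P)}=|P|^{-1}\sum_{p\in P}f_{(p)}$.

SOLO has an integer parameter $H\ge1$ and a failure probability $\delta\in(0,1)$. Put

$$
\Lambda=\ln\frac{2\kappa}{\varepsilon},\qquad
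M=\frac{10^3d\kappa^2\Lambda}{\delta},\qquad
\rho=2^{-14}M^{-2/H},\qquad
m=\Big\lfloor\frac n{8H}\Big\rfloor .\tag{4}
$$

If $\rho^2m<1$, SOLO runs the full-gradient method behind (3). Otherwise it uses

$$
\eta=\frac\rho L,\qquad
\lambda=\max\Big\{\mu,\frac L{\rho^2m}\Big\},\qquad
\theta=\sqrt{\frac\mu{\mu+\lambda}},\qquad
\beta=\frac{1-\theta}{1+\theta}.\tag{5}
$$

In this case $\mu\le\lambda\le L$ and $1/(2\kappa)\le\theta^2\le1/2$. We write

$$
\mathcal P(c)=\arg\min_w\Big\{F(w)+\frac\lambda2\|w-c\|^2\Big\}.
$$

The *segments* are $S_a=\{(a-1)m+1,\dots,am\}$ for $a\in[4H]$. They occupy at most half of the positions. For $T\subseteq[4H]$, let $O_T=[n]\setminus\bigcup_{a\in T}S_a$ be the set of positions outside the segments in $T$.

### 2.2 Related Work

Linear convergence in a fixed order is known for incremental aggregated gradients [6], SVRG [7] and a damped Finito method [8]. Zhu, Heath and Mitra [11] give a recent unified analysis of aggregated gradient methods. Recent results for random reshuffling [12, 13] concern SGD with a new permutation in each epoch.

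Running successive SVRG epochs on successive segments of one permutation is due to Shamir [10], who applied it to randomly partitioned distributed least squares. Lee et al. [14] handle general losses in the distributed setting by giving the machines additional sampled data.

Jin, Karmarkar, Sidford and Wang [15] show that one set of independent samples can be reused across accurately solved subproblems if the solutions are randomly perturbed. Our outer loop uses the same principle, in the form of randomized rounding, which goes back to Saks and Zhou [16] and is also used in replicable learning [17]. This alone does not give (2). A permutation resembles independent sampling for only about $\sqrt n$ draws, while we need nearly $n$ draws. Our new ingredient is a high-accuracy subproblem solver for that range. It applies cross-fitting [18] recursively to the stale gradients.

The remaining ingredients of the method are standard. We accelerate through proximal subproblems, as in Catalyst [19], and refine several consecutive steps together, as in parallel-in-time integration [20]. An epoch takes its snapshot from an average and its starting point from a last iterate, as in VR-SGD [21] and SAAG-IV [22].

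Our lower bound splits Nesterov's chain [23] into odd and even links, following [5, 24]. It handles general algorithms through rotational invariance, in the spirit of [25].

## 3 SVRG Epochs and the Leave-Out Estimator

An epoch approximates $\mathcal P(c)$ from a starting point $z_0$, a snapshot $\tilde w$ and a vector $u$ of stale gradient information. It reads components $i_0,\dots,i_{m-1}$ and computes

$$
z_{t+1}=\arg\min_z\Big\{g(z)+\frac\lambda2\|z-c\|^2
+\big\langle\nabla f_{i_t}(z_t)-\nabla f_{i_t}(\tilde w)+u,\,z\big\rangle
+\frac{\|z-z_t\|^2}{2\eta}\Big\}.\tag{6}
$$

It returns the average $\bar z=m^{-1}\sum_{t=0}^{m-1}z_t$ and the last iterate $z_m$.

Proximal SVRG takes $u=\nabla f(\tilde w)$. Suppose, however, that the segments in a set $T'$ have already been used. A new segment is then a random sample from the components at the positions $O=O_{T'}$, and

$$
\nabla f=\nabla f_{(O)}+\frac mn\sum_{a\in T'}\big(\nabla f_{(S_a)}-\nabla f_{(O)}\big).\tag{7}
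$$

The new samples can track the first term, but the sum has to be supplied by stale gradients. Evaluating its $a$-th term at a snapshot fitted to $S_a$ compares training gradients with test gradients, and sampling bounds do not control that difference.

We therefore evaluate each term at a different snapshot. Let $\tilde w^{T'\setminus\{a\}}$ be a snapshot that depends on the permutation only through the segments in $T'\setminus\{a\}$. We use

$$
u=\nabla f_{(O)}(\tilde w)+\frac mn\sum_{a\in T'}
\big(\nabla f_{(S_a)}-\nabla f_{(O)}\big)\big(\tilde w^{T'\setminus\{a\}}\big).\tag{8}
$$

The resulting gradient estimator is biased. However, at the solution of the subproblem, each term of its bias is an ordinary sampling error. The required snapshots are built recursively.

## 4 SOLO Algorithm

SOLO follows the accelerated proximal point recursion

$$
x_k=\mathcal P\big((1+\beta)x_{k-1}-\beta x_{k-2}\big).\tag{9}
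$$

Algorithm 1 approximates $H$ steps of (9) at once. For every set $T$ of even size and every step $k$, it keeps a snapshot $\tilde w_k^T$ and an iterate $w_k^T$. Both approximate $x_k$, with an error bound that decreases as $T$ grows.

---

**Algorithm 1: Block$(x_{-1},x_0)$**

**Initialize:** $\tilde w_k^\varnothing=w_k^\varnothing=x_0$ for $k\in[H]$. For every $T$, set $w_{-1}^T=x_{-1}$ and $w_0^T=x_0$.

**For** $j=1,\dots,2H$, do the following simultaneously for all $k\in[H]$ and all $T\subseteq[4H]$ with $|T|=2j$:

1. Set $s=\max T$, $\ T'=T\setminus\{s\}$ and $T''=T'\setminus\{\max T'\}$.
2. Set $\tilde w=\tilde w_k^{T''}$, $\ z_0=w_k^{T''}$ and $c=(1+\beta)w_{k-1}^{T''}-\beta w_{k-2}^{T''}$.
3. *First pass:* compute $u$ by (8), using the snapshots $\tilde w_k^{T'\setminus\{a\}}$.
4. *Second pass:* run (6) along the segment $S_s$.
5. Set $\tilde w_k^T=\bar z$ and $w_k^T=z_m$.

**Output:** $\big(w_{H-1}^{[4H]},\,w_H^{[4H]}\big)$.

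---

Level $j$ uses only points from level $j-1$. A block therefore takes $4H$ passes, with at most $2H\cdot16^H$ gradients per visit.

Algorithm 2 rounds the output of each block. With high probability the result equals the rounding of the exact iterates, which does not depend on $\pi$. The next block can then use the same permutation again.

---

**Algorithm 2: SOLO**

**Initialize:** $(x^-,x)=(w_0,w_0)$, $\ \gamma=(1-\theta)^{H/4}$ and $B=\lceil4\Lambda/(H\theta)\rceil$.

**For** $\ell=0,\dots,B-1$:

1. Set $R_\ell=\gamma^\ell R$ and $\tau_\ell=2^{-H}\theta R_\ell/8$.
2. Compute $(y^-,y)=\mathrm{Block}(x^-,x)$.
3. Draw a new $\zeta_\ell$ uniformly from $[0,1)^d$.
4. Round $y^-$ and $y$ to their nearest points in the grid $(\tau_\ell/\sqrt d)(\mathbb Z^d+\zeta_\ell)$, and call the results $x^-$ and $x$.

**Output:** $x$.

---

## 5 Analysis

This section states the results, and Appendix A proves them. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

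**Theorem 1 (passes and gradients per visit).** *For every $H\ge1$, SOLO returns an $\varepsilon$-solution with probability at least $1-\delta$. It evaluates at most $2H\cdot16^H$ gradients per visit, and its number of passes is*

$$
O\Big(H+\Big(1+M^{2/H}\sqrt{\kappa H/n}\Big)\Lambda\Big).\tag{10}
$$

Taking $H$ of order $\sqrt{\ln M}$ makes both overheads subpolynomial.

**Theorem 2 (one gradient per visit).** *Let $q=1$, and count every visit as one gradient evaluation.*

*(i) An $\varepsilon$-solution can be found with probability at least $1-\delta$ using*

$$
(n+\sqrt{n\kappa})\,\ln(2\kappa/\varepsilon)\,\exp\big(O(\sqrt{\ln M})\big)
$$

*gradient evaluations.*

*(ii) Suppose that $F$ is only convex and has a minimizer $w^*$ with $\|w_0-w^*\|\le R$. For $0<\Delta\le LR^2$, a point with $F(\hat w)-F(w^*)\le\Delta$ can be found with probability at least $1-\delta$ using*

$$
\Big(n+\sqrt{nLR^2/\Delta}\Big)\exp\Big(O\Big(\sqrt{\ln\tfrac{2dLR^2}{\Delta\delta}}\Big)\Big)
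$$

*gradient evaluations.*

The next result applies to every algorithm in the model, with no restriction on where it queries.

**Theorem 3 (lower bound).** *Let $K,q,b$ be positive integers with $b\le n/2$ and $d\ge2^{10}\,32^b\,qK^3$. There is a distribution over instances with convex quadratic components, $g=\frac\mu2\|\cdot\|^2$, $w_0=0$ and $\|w^*\|=R$ that has the following property. For every fixed order, every randomized algorithm with $K$ passes and $q$ evaluations per visit returns a point satisfying*

$$
\|\hat w-w^*\|\ge2^{-b-1}\exp\Big(-3K\sqrt{\frac n{b\kappa}}\Big)R
$$

*with probability at least $9/10$. The same holds for a uniformly random order, even if the algorithm is told the order.*

For $\kappa\ge n$, the case $b=1$ shows that the term $\sqrt{n\kappa}\ln(1/\varepsilon)$ in Theorem 2 is necessary, already in polynomial dimension. The case $b=\lfloor n/2\rfloor$ shows that (3) cannot be improved when $\varepsilon\le2^{-n-2}$ and the dimension is unrestricted. Thus the dependence on $d$ cannot be removed from Theorem 1. Intermediate values of $b$ give a matching bound.

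**Theorem 4 (optimal number of passes).** *Fix $\alpha\in(0,1/4]$, and let $d$ be sufficiently large in terms of $\alpha$. Suppose that*

$$
2\le n\le\kappa,\qquad \varepsilon\le d^{-\alpha},\qquad d\ge(\kappa\ln(1/\varepsilon))^6,\qquad q=\lfloor d^\alpha\rfloor .
$$

*The least number of passes that suffices to find an $\varepsilon$-solution with probability at least $2/3$ on every instance is*

$$
\Theta_\alpha\left(\sqrt{\frac{\kappa\min\{n,\ln d\}}n}\;\ln\frac1\varepsilon\right).
$$

By (2), independent sampling needs the equivalent of $\sqrt{\kappa/n}\,\ln(1/\varepsilon)$ passes. In this regime a single shuffle therefore replaces $n$ by $n/\min\{n,\ln d\}$ in the number of passes.

The method also extends the distributed application in [10] to general losses and all condition numbers, at the cost of the same subpolynomial factor.

**Corollary 1 (randomly partitioned data).** *Suppose that the components are partitioned uniformly at random among machines holding $n_0$ components each. Without moving any component, an $\varepsilon$-solution can be found with probability at least $1-\delta$ in*

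$$
\big(1+\sqrt{\kappa/n_0}\big)\,\Lambda\,\exp\big(O(\sqrt{\ln M})\big)
$$

*rounds of communication with a coordinator. Each machine exchanges $\exp(O(\sqrt{\ln M}))$ vectors per round.*

## 6 Conclusion

One random permutation supports accelerated variance reduction for general smooth convex losses, with subpolynomial overhead. In the regime of Theorem 4, its cost in passes is exactly of order $\sqrt{\min\{n,\ln d\}}$.

These are complexity results, and the constants in SOLO have not been tuned for practice. Two questions remain open. The first is whether the overhead with one gradient per visit can be made polylogarithmic. The second is whether the dependence on $d$ is needed when $\ln(1/\varepsilon)$ is much smaller than $\ln d$.

## Appendix A: Proofs

We use the assumptions of Section 1.1. Lemmas 3–5 also assume $\rho^2m\ge1$ and the parameters (4) and (5). We rely on three standard facts.

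**Fact 1** [23, Theorem 2.1.5]. A convex $L$-smooth function $\phi$ satisfies

$$
\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2 .
$$

**Fact 2** [26]. If $\psi$ is proper, closed and $\lambda$-strongly convex, then $\operatorname{prox}_{\eta\psi}$ is $(1+\eta\lambda)^{-1}$-Lipschitz. The Moreau envelope $h(c)=\min_w\{F(w)+\frac\lambda2\|w-c\|^2\}$ is $\lambda$-smooth and $\frac{\mu\lambda}{\mu+\lambda}$-strongly convex. Its minimizer is $w^*$, and $\mathcal P(c)=c-\nabla h(c)/\lambda$.

**Fact 3** [9]. Starting from $w$, one proximal gradient step of size $1/L$ gives objective error at most $\frac L2\|w-w^*\|^2$. After $k$ accelerated steps the error is at most $2L\|w-w^*\|^2/(k+1)^2$. Restarting every $\lceil4\sqrt\kappa\rceil$ steps therefore halves the distance to $w^*$ and gives (3).

**Lemma 1 (sampling without replacement).** *Let $a_1,\dots,a_N$ be vectors with mean $\bar a$, where $N\ge2$. Let $S$ be a uniformly random $t$-subset of $[N]$. Then*

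$$
\mathbb E\Big\|\sum_{i\in S}(a_i-\bar a)\Big\|^2\le\frac tN\sum_{i=1}^N\|a_i\|^2 .
$$

*Proof.* Let $\sigma^2=N^{-1}\sum_i\|a_i-\bar a\|^2$. Two distinct centered draws have expected inner product $-\sigma^2/(N-1)\le0$. The left side is therefore at most $t\sigma^2$, and $\sigma^2\le N^{-1}\sum_i\|a_i\|^2$. ∎

**Lemma 2 (rounding).** *Rounding to a uniformly shifted grid of spacing $\tau/\sqrt d$ moves a point by at most $\tau$. Two fixed points $x,y$ have different roundings with probability at most $d\|x-y\|/\tau$.*

*Proof.* Each coordinate moves by at most $\tau/\sqrt d$. A cell boundary separates $x_j$ and $y_j$ with probability at most $\sqrt d\,|x_j-y_j|/\tau$. Sum over $j$ and use $\|x-y\|_1\le\sqrt d\|x-y\|$. ∎

**Lemma 3 (outer potential).** *Define*

$$
\Psi(x^-,x)=\Big(\frac{h(x)-h(w^*)}\lambda+\frac12\|x-(1-\theta)x^--\theta w^*\|^2\Big)^{1/2}.
$$

*(i) If $x^+=\mathcal P((1+\beta)x-\beta x^-)$, then $\Psi(x,x^+)^2\le(1-\theta)\Psi(x^-,x)^2$.*

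*(ii) We have $\Psi(w_0,w_0)\le R$ and $\|x-w^*\|\le\sqrt2\,\Psi(x^-,x)/\theta$.*

*(iii) Moving each argument by at most $\tau$ changes $\Psi$ by at most $2\tau$.*

*Proof.* Part (i) is the usual potential argument for Nesterov's method. Translate so that $w^*=0$ and $h(0)=0$. Put

$$
y=(1+\beta)x-\beta x^-,\qquad G=\nabla h(y)/\lambda,\qquad \nu=x-(1-\theta)x^- .
$$

Then $x^+=y-G$ and $y-(1-\theta)x=(1-\theta)\nu+\theta(\theta y)$. Convexity of the squared norm gives

$$
\tfrac12\|x^+-(1-\theta)x\|^2\le\tfrac{1-\theta}2\|\nu\|^2+\tfrac{\theta^3}2\|y\|^2-\langle G,y-(1-\theta)x\rangle+\tfrac12\|G\|^2 .
$$

The function $h$ is $\lambda$-smooth and $\theta^2\lambda$-strongly convex. Comparing $h(y)$ with $h(x)$ and $h(0)$, with weights $1-\theta$ and $\theta$, gives

$$
\frac{h(x^+)}\lambda+\tfrac12\|G\|^2\le\frac{h(y)}\lambda
\le(1-\theta)\frac{h(x)}\lambda+\langle G,y-(1-\theta)x\rangle-\tfrac{\theta^3}2\|y\|^2 .
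$$

Adding the two displays proves (i).

Part (ii) follows from $\frac{\theta^2}2\|x\|^2\le h(x)/\lambda\le\frac12\|x\|^2$.

For (iii), Fact 1 gives $\|\nabla h\|^2\le2\lambda h$, so $\sqrt{h/\lambda}$ is $2^{-1/2}$-Lipschitz. By the triangle inequality, $\Psi$ changes by at most $(\tau^2/2+(2\tau)^2/2)^{1/2}\le2\tau$. ∎

The next lemma bounds the gradient error of a snapshot on a component that its epoch did not sample. The estimator (8) needs no other guarantee on snapshots.

**Lemma 4 (one epoch).** *Let $i_0,\dots,i_{N-1}$ be a uniformly random ordering of a set $I\subseteq[n]$ with $N\ge2m$, and let $f_I=N^{-1}\sum_{i\in I}f_i$. Fix $c^*,c,\tilde w,z_0,u$, put $x=\mathcal P(c^*)$, and run (6). Define*

$$
\sigma^2=\frac1N\sum_{i\in I}\|\nabla f_i(\tilde w)-\nabla f_i(x)\|^2,\qquad
v=u-\nabla f_I(\tilde w)+\nabla f_I(x)-\nabla f(x)+\lambda(c^*-c).
$$

*Then each of*

$$
\lambda\,\mathbb E\|z_m-x\|^2\qquad\text{and}\qquad
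\frac1{2L}\,\mathbb E\|\nabla f_{i_{N-1}}(\bar z)-\nabla f_{i_{N-1}}(x)\|^2
$$

*is at most*

$$
\frac{\|z_0-x\|^2}{\eta m}+Z,\qquad\text{where}\quad
Z=\Big(2\eta+\frac1{m\lambda}\Big)\sigma^2+\frac{3\|v\|^2}\lambda .
$$

*Proof.* Let $D_i(z)=f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle$. This function is convex, nonnegative and $L$-smooth, and it vanishes at $x$. Put

$$
\xi_i=\frac1N\sum_{i'\in I}\nabla D_{i'}(\tilde w)-\nabla D_i(\tilde w).
$$

Over $i\in I$, these vectors have mean zero and mean squared norm at most $\sigma^2$.

The function $\psi(z)=g(z)+\frac\lambda2\|z-c^*\|^2+\langle\nabla f(x),z\rangle$ is $\lambda$-strongly convex and is minimized at $x$. Update (6) can be written as

$$
z_{t+1}=\operatorname{prox}_{\eta\psi}\big(z_t-\eta(\nabla D_{i_t}(z_t)+\xi_{i_t}+v)\big).
$$

Fact 1 gives $\langle\nabla D_i(z),z-x\rangle\ge D_i(z)+\|\nabla D_i(z)\|^2/(2L)$. Using Fact 2, the bound $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and $\eta\le1/(2L)$, we obtain

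$$
(1+\eta\lambda)^2\|z_{t+1}-x\|^2\le\|z_t-x\|^2-2\eta D_{i_t}(z_t)
-2\eta\langle\xi_{i_t}+v,z_t-x\rangle+2\eta^2\|\xi_{i_t}+v\|^2 .
$$

Given $i_0,\dots,i_{t-1}$, the point $z_t$ is fixed and $\xi_{i_t}$ has mean

$$
\bar\xi_t=-\frac1{N-t}\sum_{t'<t}\xi_{i_{t'}} .
$$

We have $\mathbb E\bar\xi_t=0$. For $t<m$, Lemma 1 gives $\mathbb E\|\bar\xi_t\|^2\le t\sigma^2/(N-t)^2\le\sigma^2/m$. Write $r_t=\mathbb E\|z_t-x\|^2$. By Young's inequality,

$$
-2\eta\,\mathbb E\langle\xi_{i_t}+v,z_t-x\rangle
=-2\eta\,\mathbb E\langle\bar\xi_t+v,z_t-x\rangle
\le\eta\lambda r_t+\frac\eta\lambda\Big(\frac{\sigma^2}m+\|v\|^2\Big).
$$

Also $\mathbb E\|\xi_{i_t}+v\|^2\le\sigma^2+\|v\|^2$ and $\eta\lambda\le1$. Hence

$$
(1+\eta\lambda)^2r_{t+1}+2\eta\,\mathbb ED_{i_t}(z_t)\le(1+\eta\lambda)r_t+\eta Z.\tag{11}
$$

Dropping the term with $D_{i_t}$ gives $r_{t+1}\le(r_t+\eta Z)/(1+\eta\lambda)$. Therefore

$$
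r_m\le\frac{r_0}{(1+\eta\lambda)^m}+\frac Z\lambda\le\frac{r_0}{\eta\lambda m}+\frac Z\lambda,
$$

which is the first claim.

Summing (11) instead gives

$$
\frac1m\sum_{t<m}\mathbb ED_{i_t}(z_t)\le\frac{r_0}{\eta m}+\frac Z2 .
$$

Since $z_t$ depends only on $i_0,\dots,i_{t-1}$, the pairs $(z_t,i_t)$ and $(z_t,i_{N-1})$ have the same law. By convexity, the left side is thus at least $\mathbb ED_{i_{N-1}}(\bar z)$. Fact 1 gives $\|\nabla D_i\|^2\le2LD_i$, and the second claim follows. ∎

**Lemma 5 (one block).** *Fix $x_{-1}$ and $x_0$ independently of $\pi$, and define $x_1,\dots,x_H$ by (9). For $0\le k\le H$, Algorithm 1 satisfies*

$$
\mathbb E\big\|w_k^{[4H]}-x_k\big\|^2\le\frac{\kappa}{4^HM^2}\max_{k'\in[H]}\|x_{k'}-x_0\|^2 .
$$

*Proof.* **Step 1: dependence on the permutation.** Let $\mathcal F_T$ be the $\sigma$-field generated by the values of $\pi$ on the segments in $T$. We claim that $\tilde w_k^T$ and $w_k^T$ are $\mathcal F_T$-measurable.

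This holds for $T=\varnothing$. For the induction step, use the notation of Algorithm 1 and put $O=O_{T'}$. The function $f_{(O)}$ depends only on the *set* $\pi(O)$. This set is the complement of the indices revealed by $\mathcal F_{T'}$. Consequently $\tilde w$, $z_0$, $c$ and $u$ are all $\mathcal F_{T'}$-measurable. The epoch additionally reads only $S_s$, which proves the claim.

Given $\mathcal F_T$, the restriction of $\pi$ to $O_T$ is a uniformly random bijection onto the remaining indices. Hence

$$
V_k^T=\mathbb E\|\nabla f_{(p)}(\tilde w_k^T)-\nabla f_{(p)}(x_k)\|^2
$$

has the same value for every $p\in O_T$. Define

$$
\mathcal E_k^j=\max_{|T|=2j}\max\Big\{\frac{V_k^T}{2L},\ \lambda\,\mathbb E\|w_k^T-x_k\|^2\Big\}\quad(k\in[H]),
\qquad\mathcal E_0^j=\mathcal E_{-1}^j=0 .
$$

Fix $k\in[H]$ and $T$ with $|T|=2j\ge2$. Abbreviate $\mathcal E=\mathcal E_k^{j-1}$ and $\mathcal E'=\max\{\mathcal E_{k-1}^{j-1},\mathcal E_{k-2}^{j-1}\}$.

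Conditionally on $\mathcal F_{T'}$, apply Lemma 4 with $I=\pi(O)$ and $c^*=(1+\beta)x_{k-1}-\beta x_{k-2}$, so that $x=x_k$. List the positions of $O$ with $S_s$ first and position $n$ last. The lemma applies because $|O|\ge n/2\ge2m$. Since $O\subseteq O_{T''}$,

$$
\mathbb E\sigma^2=V_k^{T''}\le2L\mathcal E.\tag{12}
$$

**Step 2: the bias.** For $a\in T'$, put

$$
y_p^a=\nabla f_{(p)}\big(\tilde w_k^{T'\setminus\{a\}}\big)-\nabla f_{(p)}(x_k),
$$

and let $y_P^a$ be its average over $p\in P$. Subtracting (7), evaluated at $x_k$, from (8) gives

$$
v=\frac mn\sum_{a\in T'}\big(y^a_{S_a}-y^a_O\big)+\lambda(c^*-c).
$$

Condition on $\mathcal F_{T'\setminus\{a\}}$. The snapshot in $y_p^a$ is then fixed, and $\pi(S_a)$ is a uniformly random $m$-subset of the fixed set $\pi(O\cup S_a)$. Moreover,

$$
y^a_{S_a}-y^a_O=\Big(1+\frac m{|O|}\Big)\big(y^a_{S_a}-y^a_{O\cup S_a}\big).
$$

Lemma 1 therefore yields

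$$
\mathbb E\|y^a_{S_a}-y^a_O\|^2\le\frac4mV_k^{T'\setminus\{a\}}\le\frac{8L\mathcal E}m .
$$

Since $m|T'|/n\le1/2$, Minkowski's inequality bounds the second moment of the first term of $v$ by $2L\mathcal E/m$. No independence between different $a$ is needed. The same inequality and $0\le\beta\le1$ give $\mathbb E\|c-c^*\|^2\le9\mathcal E'/\lambda$. Thus

$$
\mathbb E\|v\|^2\le\frac{4L\mathcal E}m+18\lambda\mathcal E'.\tag{13}
$$

**Step 3: the recursion.** By (5), we have $\eta L=\rho$, $\ L/(m\lambda)\le\rho^2$ and $1/(\eta\lambda m)\le\rho$. Substituting (12) and (13) into Lemma 4 gives

$$
\mathcal E_k^j\le\rho\mathcal E+(4\rho+2\rho^2)\mathcal E+12\rho^2\mathcal E+54\mathcal E'
\le6\rho\,\mathcal E_k^{j-1}+54\max\{\mathcal E_{k-1}^{j-1},\mathcal E_{k-2}^{j-1}\}.
$$

Let $\bar{\mathcal E}=L\max_{k'\in[H]}\|x_{k'}-x_0\|^2$. Smoothness and $\lambda\le L$ give $\mathcal E_k^0\le\bar{\mathcal E}$. Induction on $j$ now shows that

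$$
\mathcal E_k^j\le64^j\rho^{\,j-k}\,\bar{\mathcal E}.
$$

For $j=2H$ and $k\le H$, this is at most $(2^{12}\rho)^H\bar{\mathcal E}=4^{-H}M^{-2}\bar{\mathcal E}$. Divide by $\lambda$ and use $L/\lambda\le\kappa$. ∎

### Proof of Theorem 1

Suppose first that $\rho^2m<1$. Then $n/(8H)<m+1\le2\rho^{-2}$, so $M^{2/H}\sqrt{H/n}\ge2^{-16}$. The $O(\sqrt\kappa\,\Lambda)$ passes of Fact 3 are then within (10). From now on assume $\rho^2m\ge1$.

Define an *ideal run* of Algorithm 2 by replacing each call to Block with $H$ exact steps of (9). It uses the same shifts $\zeta_\ell$ as the actual run. The ideal run is independent of $\pi$.

**The ideal run converges.** We show by induction that its input to block $\ell$ has $\Psi\le R_\ell$. For $\ell=0$ this is Lemma 3(ii). By Lemmas 2 and 3, the next input has

$$
\Psi\le\gamma^2R_\ell+2\tau_\ell=\big(\gamma^2+2^{-H}\theta/4\big)R_\ell\le\gamma R_\ell .
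$$

The last step uses $\gamma\ge2^{-H}$, which follows from $1-\theta\ge1/4$, together with $1-\gamma\ge1-(1-\theta)^{1/4}\ge\theta/4$. The distance from the ideal output to $w^*$ is therefore at most

$$
\sqrt2\,\gamma^BR/\theta\le2\sqrt\kappa\,\exp(-\Lambda)R\le\varepsilon R .
$$

**The two runs agree with high probability.** Let $A_\ell$ be the event that Block, applied to the *ideal* input of block $\ell$ and followed by rounding, differs from the ideal output of that block.

Condition on $\zeta_0,\dots,\zeta_{\ell-1}$. The ideal input is then fixed, while $\pi$ and $\zeta_\ell$ remain uniform and independent. By Lemma 3, the exact iterates in this block satisfy $\|x_k-x_0\|\le3R_\ell/\theta$. Applying Lemmas 2 and 5 to both output points gives

$$
\Pr(A_\ell)\le\frac{2d}{\tau_\ell}\cdot\frac{\sqrt\kappa}{2^HM}\cdot\frac{3R_\ell}\theta
=\frac{48d\sqrt\kappa}{\theta^2M}\le\frac{96d\kappa^{3/2}}M .
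$$

Since $B\le7\sqrt\kappa\,\Lambda$, the union of these events has probability at most $672d\kappa^2\Lambda/M\le\delta$. Outside this union, induction on $\ell$ shows that the actual and ideal runs coincide.

**Cost.** The number of passes is $4HB\le4H+16\Lambda/\theta$. We have $\theta^{-2}\le2+\kappa/(\rho^2m)$ and $m\ge n/(16H)$, which gives (10). ∎

### Proof of Theorem 2

(i) At each level of Algorithm 1, replace the first pass by one pass for each snapshot, and store the gradients. Replace the second pass by one pass for each pair $(T,k)$. These computations use only results from the previous level, so the output is unchanged. Each visit now needs at most one gradient, and the number of passes grows by a factor of at most $H16^H$.

Take $H=\lceil\sqrt{\ln M}\rceil$. Then $H16^H$ and $M^{2/H}$ are both $\exp(O(\sqrt{\ln M}))$. Multiplying the number of passes by $n$ proves the claim.

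(ii) Put $\mu=\Delta/R^2$ and add $\frac\mu2\|w-w_0\|^2$ to $g$. Call the new objective $F_\mu$ and its minimizer $w_\mu$. Comparing $F_\mu(w_\mu)$ with $F_\mu(w^*)$ shows that $\|w_\mu-w_0\|\le R$.

Apply (i) with $\kappa=LR^2/\Delta$ and $\varepsilon=1/(2\sqrt\kappa)$. Then use one more pass for a proximal gradient step. By Fact 3, the result satisfies

$$
F(\hat w)\le F_\mu(\hat w)\le F_\mu(w_\mu)+\Delta/8\le F(w^*)+\Delta/2+\Delta/8 .
$$

Here $\ln M=O(\ln(2d\kappa/\delta))$, and the factor $\Lambda$ is absorbed in $\exp(O(\sqrt{\ln M}))$. ∎

### Proof of Theorem 3

**Step 1: one chain for every split.** For $y\in\mathbb R^{4K}$ and a constant $y_0>0$, define

$$
\chi_r(y)=\frac L4\sum_{\substack{0\le j<4K\\ j\equiv r\ (\mathrm{mod}\ 2)}}(y_j-y_{j+1})^2,\qquad r\in\{0,1\}.
$$

Each $\chi_r$ is convex and $L$-smooth, since its terms involve disjoint coordinates.

Let $V$ contain one copy $y^A$ of $\mathbb R^{4K}$ for each $b$-subset $A$ of $[2b]$. Its dimension $d_1$ satisfies $4K\le d_1\le4^b\cdot4K$. On $V$, set

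$$
\phi_i(y)=\sum_{A\ni i}\chi_0(y^A)+\sum_{A\not\ni i}\chi_1(y^A)\quad(i\le2b),\qquad\phi_i=0\quad(i>2b).
$$

The objective $n^{-1}\sum_i\phi_i+\frac\mu2\|\cdot\|^2$ separates into identical problems, one for each copy. Their optimality conditions are

$$
y_{j-1}+y_{j+1}=\Big(2+\frac{2n}{b\kappa}\Big)y_j\quad(1\le j\le4K),\qquad y_{4K+1}:=y_{4K}.
$$

In each copy, the minimizer $y^*$ is therefore proportional to $\cosh(\omega(4K+\frac12-j))$, where $\cosh\omega=1+n/(b\kappa)$. In particular $0<\omega\le\sqrt{2n/(b\kappa)}$. Choose $y_0$ so that $\|y^*\|=R$.

Within a copy, the coordinates of $y^*$ are positive and decreasing, and $y^*_{j+2K}\ge\exp(-2K\omega)y^*_j$. Thus every copy satisfies

$$
\sum_{j>2K}(y_j^*)^2\ge\tfrac12\,4^{-b}\exp(-4K\omega)R^2.\tag{14}
$$

**Step 2: the slow copy.** Fix the order. Let $A$ consist of the $b$ elements of $[2b]$ that come first in it. Components with $i>2b$ give no information, so we ignore their visits. The remaining visits form $2K$ phases. Odd phases visit $A$, and even phases visit $[2b]\setminus A$.

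Write $\nabla\phi_i(y)=C_iy-c_i$, and let

$$
V_p=\{y\in V:\ y^A_j=0\text{ for all }j>p\}.
$$

In copy $A$, a component visited in phase $p$ does not contain the link between coordinates $p$ and $p+1$. For such a component,

$$
C_iV_p\subseteq V_p\qquad\text{and}\qquad c_i\in V_p.\tag{15}
$$

**Step 3: a random rotation.** Let $Q=2bqK+1$, which counts the informative queries and the output. Put $d_2=21Qd_1$. Then

$$
d_1d_2\le1008\,b\,16^bqK^3\le d .
$$

We may assume $d=d_1d_2$, by letting the components ignore any further coordinates.

Fix a unit vector $e\in\mathbb R^{d_2}$. Let $U$ be a uniformly random linear isometry from $\mathbb R^d$ onto the space of $d_1\times d_2$ matrices with the Frobenius inner product. Define

$$
f_i(w)=\tfrac12\langle Uw,C_i\,Uw\rangle-\langle c_ie^\top,Uw\rangle .
$$

These functions are convex and $L$-smooth, and $w^*=U^{-1}(y^*e^\top)$ has norm $R$. Their distribution does not depend on the order.

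Condition on the private randomness of the algorithm. We reveal $U$ gradually. In phase $p$ we maintain a subspace $W\subseteq\mathbb R^{d_2}$, initially $\{0\}$, and reveal $U^{-1}$ on

$$
\mathcal K=\{X:\text{all rows of }X\text{ lie in }W\}+\{ye^\top:y\in V_p\}.
$$

For a query $w$, let $w^\perp$ be its component orthogonal to $U^{-1}\mathcal K$. Reveal $Y=Uw^\perp$, add the rows of $Y$ to $W$, and reveal $U^{-1}$ on the enlarged space $\mathcal K$. Now $Uw\in\mathcal K$. By (15), also $C_iUw-c_ie^\top\in\mathcal K$. The value and gradient at $w$ are therefore determined by what has been revealed. Process the output in the same way, as a final query in phase $2K$.

Every vector or subspace on which we reveal $U$ or $U^{-1}$ is determined by earlier information. By invariance of Haar measure, the restriction $U:(U^{-1}\mathcal K)^\perp\to\mathcal K^\perp$ is thus conditionally uniform before each query.

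**Step 4: $W$ stays far from $e$.** If $w^\perp\ne0$, then $Y$ is conditionally uniform on a sphere in $\mathcal K^\perp$. Its row space has the same law as that of a standard Gaussian matrix in $\mathcal K^\perp$. Such a matrix has independent rows of two kinds:

- Rows indexed by coordinates of $V_p$ are standard Gaussian in $(W+\operatorname{span}e)^\perp$.
- The remaining rows, at most $4K$ of them, are standard Gaussian in $W^\perp$.

Adding the rows of the first kind gives a space $W_1$ with $\operatorname{dist}(e,W_1)=\operatorname{dist}(e,W)$. The projections of the remaining rows onto $W_1^\perp$ span a uniformly random subspace of dimension at most $4K$. Throughout the process, $\dim W_1^\perp\ge d_2-Qd_1=20Qd_1$.

Each query therefore decreases $\operatorname{dist}(e,W)^2$ by at most $4K/(20Qd_1)\le1/(20Q)$ in expectation. This quantity starts at $1$ and never increases. By Markov's inequality, its final value is at least $1/2$ with probability at least $9/10$.

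Finally, $U\hat w\in\mathcal K$, so its rows indexed by $(A,j)$ with $j>2K$ lie in $W$. On the event above, (14) gives

$$
\|\hat w-w^*\|^2\ge\operatorname{dist}(e,W)^2\sum_{j>2K}(y_j^*)^2\ge4^{-b-1}\exp(-4K\omega)R^2 .
$$

Take square roots and use $2\omega\le3\sqrt{n/(b\kappa)}$. The statement for a random order follows by conditioning on the order. ∎

### Proof of Theorem 4

*Upper bound.* Take $\delta=1/3$ and $H=\lfloor(\alpha/6)\log_2d\rfloor$. For large $d$ we have $H\ge1$, $\ M\le d^2$ and $2H\cdot16^H\le64^H\le q$. Hence $M^{2/H}=O_\alpha(1)$.

Since $\kappa\le d$ and $\varepsilon\le d^{-\alpha}$, both $H$ and $\Lambda$ are $O_\alpha(\ln(1/\varepsilon))$. As $\kappa\ge n$, Theorem 1 gives $O_\alpha(\sqrt{\kappa\ln d/n}\,\ln(1/\varepsilon))$ passes. Fact 3 gives $O(\sqrt\kappa\ln(1/\varepsilon))$ passes. Use the better of the two methods.

*Lower bound.* Take

$$
b=\min\{\lfloor n/2\rfloor,\ \lfloor(\alpha/10)\log_2d\rfloor\}=\Theta_\alpha(\min\{n,\ln d\}),
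$$

and suppose that $1\le K<\frac16\sqrt{b\kappa/n}\,\ln(1/\varepsilon)$. Then $K\le d^{1/6}$. For large $d$,

$$
2^{10}32^bqK^3\le2^{10}d^{1/8+1/4+1/2}\le d
\qquad\text{and}\qquad2^{b+1}\le\varepsilon^{-1/2}.
$$

By Theorem 3, the error exceeds $\varepsilon R$ with probability at least $9/10$. Averaging over the instances shows that this also holds for some fixed instance. ∎

### Proof of Corollary 1

Let each machine order its own components uniformly at random. Concatenating these lists gives a uniformly random permutation.

Take $H=\lceil\sqrt{\ln M}\rceil$ and replace $m$ by $\min\{n_0,\lfloor n/(8H)\rfloor\}$. If $\rho^2m<1$, then $n_0=O(H\rho^{-2})$ and Fact 3 already gives the stated bound. Otherwise $m\ge n_0/(16H)$. The convergence argument for Theorem 1 uses only $8Hm\le n$ and $\rho^2m\ge1$, so it applies unchanged.

The sums in (8) take a constant number of rounds. Each segment meets at most two machines, so the epochs of a level also take a constant number of rounds. There are $2HB=O(H+\Lambda/\theta)$ levels in total, where $\theta^{-2}\le2+16H\kappa/(\rho^2n_0)$. Each machine exchanges $2^{O(H)}$ vectors per level. ∎
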